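\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Harmonic Measure Controls the Space-Time Transport of Brownian Exit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Brownian-Wasserstein distance $\Lambda_p$ of \cite{B} compares two domains through the joint law of the exit position and the exit time. We prove that it is controlled by the exit position alone. In every dimension $d\ge2$, and with no assumption on the topology or the regularity of the boundary, the Dirichlet heat kernel from an interior point is a Lipschitz function, up to logarithms, of the harmonic measure from that point in the quadratic Wasserstein distance $W_2$. In particular, for domains lying between two fixed balls and for $p\ge2$, we obtain $\Lambda_p^p\le C\,W_2\log^N(1/W_2)$ when $W_2$ is small. The power of $W_2$ is optimal for every such $p$. The proof joins the two domains by a path of Schr\"odinger operators and uses a two-phase estimate of Alt--Caffarelli--Friedman type.
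\end{abstract}

\tableofcontents

\section{Preliminaries}

Boudabra, Becher and Haggui \cite{BBH} introduced $p$-Brownian convergence in order to express the stability of Gross' planar Skorokhod embedding \cite{Gross}. Boudabra \cite{B} then metrized it by a transport distance. We begin with the definition, which makes sense in any dimension $d\ge2$.

Let $(Z_t)_{t\ge0}$ be a standard Brownian motion in $\R^d$ started at $0$. A domain is a connected open set $U\ni0$ whose exit time $\tau_U$ is almost surely finite. The law $\omega_U$ of $Z_{\tau_U}$ is the harmonic measure of $U$.

\begin{defn}
For $p>0$ and two domains $U,V$, set
\begin{align*}
\Lambda_p(U,V)^p&=\inf\E\bigl(|\xi-\xi'|^p+|\theta-\theta'|^{p/2}\bigr),\\
W_p(U,V)^p&=\inf\E\bigl(|\xi-\xi'|^p\bigr),\\
W_*(U,V)^2&=\inf\E\bigl(\log^2(1+|\xi-\xi'|)\bigr).
\end{align*}
The infima run over all couplings with $(\xi,\theta)\sim(Z_{\tau_U},\tau_U)$ and $(\xi',\theta')\sim(Z_{\tau_V},\tau_V)$. We say that $U_n\to U$ in the \textbf{$p$-Brownian sense} if $\Lambda_p(U_n,U)\to0$.
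\end{defn}

The quantities $W_p$ and $W_*$ depend only on the two harmonic measures. We use $W_*$ in order to include domains with heavy tails. It is the quadratic Wasserstein distance for the metric $\log(1+|x-y|)$, and
\[
W_*\le W_2\le W_p\quad(p\ge2),\qquad W_*^2\le C_pW_p^p\quad(0<p\le2).
\]

Clearly $W_p\le\Lambda_p$. Harmonic measure can often be computed, whereas the joint exit law is known for very few domains, so an inequality in the other direction is much more informative. It is observed in \cite[Section 3]{B} that the Burkholder--Davis--Gundy (BDG) inequalities do not provide one: under a given coupling, the spatial cost may vanish while the temporal cost does not. This leaves the question for the \emph{optimal} costs. If two domains have nearly the same harmonic measure, does Brownian motion leave them at nearly the same time?

The closest earlier result needs the Riemann maps.

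\begin{thm}[\cite{BBH,B}]\label{thm:hardy}
Let $p\ge1$, and let $f,g\in\mathbf H^p(\mathbb D)$ be conformal maps onto $U,V$ with $f(0)=g(0)=0$. Then
\[
\Lambda_p(U,V)^p\le\|f-g\|_{\mathbf H^p}^p+C_p\|f-g\|_{\mathbf H^p}^{p/2}\|f+g\|_{\mathbf H^p}^{p/2}.
\]
\end{thm}

Its proof relies on conformal invariance, and $\|f-g\|_{\mathbf H^p}$ is only an upper bound for $W_p(U,V)$. There are also rates for Dirichlet problems under perturbation of the domain \cite{Davies,SS}. They assume that the boundaries are geometrically close and satisfy a Hardy inequality or a Lipschitz condition.

Closeness of harmonic measures gives no such information. Limits of domains need not even be domains, since killing at a boundary may turn into killing at a rate \cite{DMM,BDM}. We shall use the following form of this fact in an example.

\begin{thm}[Dal Maso and Malusa \cite{DMMa}]\label{thm:holes}
Let $\Omega\subset\R^d$ be a ball and let $0\le m\in C_c^\infty(\Omega)$. There are sets $\Omega_n$, obtained from $\Omega$ by removing finitely many disjoint closed balls lying within distance $o(1)$ of $\operatorname{supp}m$, with the following property. For every $f\in L^2(\Omega)$, the solutions of $-\frac12\Delta v_n=f$ in $H^1_0(\Omega_n)$, extended by zero, converge in $L^2(\Omega)$ to the solution of $-\frac12\Delta v+mv=f$ in $H^1_0(\Omega)$.
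\end{thm}

We borrow two ideas from this circle of results. A killing rate can be read off from a single positive solution, as in \cite{DMG}. Also, convex combinations of harmonic measures are limits of harmonic measures \cite{HN}, so it is natural to interpolate linearly between them. These works are qualitative. To our knowledge, no rate in terms of harmonic measure has been obtained for the exit law or the heat kernel of general domains.

We fix some notation. Let $k_U(t,\cdot)$ be the density of $Z_t$ on $\{t<\tau_U\}$, that is, the Dirichlet heat kernel with pole $0$. Put
\[
G_U^z=\int_0^\infty e^{-zt}k_U(t,\cdot)\,dt,\qquad G_U=G_U^0 .
\]
These functions vanish outside $U$. Let $\Gamma$ be the fundamental solution of $-\frac12\Delta$, with $\Gamma(x)=-\frac1\pi\log|x|$ when $d=2$. Let $\phi$ be a smooth radial probability density which is positive exactly on $B(0,1)$, and put $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. Then $\Gamma*\phi_\delta\le\Gamma$, with equality outside $B(0,\delta)$.

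For the unit ball, $\E(e^{-z\tau})=\prod_{n\ge1}(1+2z/j_n^2)^{-1}$, where $j_n\le Cn$ are the positive zeros of the Bessel function $J_{d/2-1}$ \cite{CT}. If $\Re z\ge0$, each factor has modulus at most $1$, and at most $\frac12$ when $j_n^2\le|z|$. By scaling,
\begin{equation}\label{eq:ball}
\bigl|\E(e^{-z\tau_{B(0,R)}})\bigr|\le Ce^{-cR\sqrt{|z|}}\qquad(\Re z\ge0).
\end{equation}

For $r_0,q,A>0$ we consider the class
\[
\mathcal D(r_0,q,A)=\{U\text{ domain}:\ B(0,r_0)\subset U,\ \E(\tau_U^q)\le A\}.
\]
Every bounded domain belongs to such a class, and so does every proper simply connected planar domain \cite{Bur}. Throughout,
\[
0<\eps\le\tfrac13,\qquad \ell=\log(1/\eps).
\]
The constants $c,C,N$ may change from line to line. Statements marked with $\dagger$ are proved in Section \ref{sec:proofs}.

\section{Controlling time by space}\label{sec:main}

Our main result is the following. We write $e_U$ for the continuous density of $\tau_U$, whose existence is part of the proof.

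\begin{thm}\label{thm:heat}
$\dagger$ There are constants $N=N(d)$ and $C=C(d,r_0,q,A)$ such that, if $U,V\in\mathcal D(r_0,q,A)$ and $W_*(U,V)\le\eps$, then for all $t>0$
\[
\int_{\R^d}|k_U(t,x)-k_V(t,x)|\,dx+|e_U(t)-e_V(t)|\le C\eps\,(t+\ell)^N .
\]
\end{thm}

The core of the proof occupies Sections \ref{sec:local} and \ref{sec:interp}. We first explain how heat kernels produce space-time couplings. The next statement is a parabolic analogue of Rio's inequality between Wasserstein and Zolotarev distances \cite{Rio,BB}. Its proof uses the regularization of Lasry and Lions \cite{LL}.

\begin{prop}\label{prop:dual}
For any domains $U,V$ and any $T>0$, there is a coupling $(\xi,\theta)$, $(\xi',\theta')$ of $(Z_{\tau_U\wedge T},\tau_U\wedge T)$ and $(Z_{\tau_V\wedge T},\tau_V\wedge T)$ such that
\[
\E\bigl(|\xi-\xi'|^2+|\theta-\theta'|\bigr)\le(2d+1)\int_0^T\|k_U(t,\cdot)-k_V(t,\cdot)\|_{L^1}\,dt.
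\]
\end{prop}

\begin{proof}
Let $F_1,F_2$ be bounded continuous functions on $\R^d\times\R$ with
\[
F_1(x,t)-F_2(y,s)\le|x-y|^2+|t-s|.
\]
By Kantorovich duality \cite{Vil}, it suffices to bound $\E F_1(\xi,\theta)-\E F_2(\xi',\theta')$ by the right-hand side. Define
\begin{align*}
\widetilde F(y,s)&=\sup_{x,t}\bigl(F_1(x,t)-|x-y|^2-|t-s|\bigr),\\
F(x,t)&=\inf_y\bigl(\widetilde F(y,t)+2|x-y|^2\bigr).
\end{align*}
Then $F_1\le F\le\widetilde F\le F_2$, the function $F$ is $1$-Lipschitz in $t$, and $F-2|x|^2$ is concave in $x$. Moreover $\widetilde F+|y|^2$ is convex in $y$. Hence
\[
F(x,t)+2|x|^2=\inf_y\bigl(\widetilde F(y,t)+|y|^2+|2x-y|^2\bigr)
\]
is convex in $x$, as the partial infimum of a jointly convex function. Therefore $|(\partial_t+\frac12\Delta)F|\le2d+1$ in the sense of distributions. For a mollification of $F$, It\^o's formula gives
\[
\E F(\xi,\theta)-\E F(\xi',\theta')=\int_0^T\!\!\int(\partial_t+\tfrac12\Delta)F\cdot(k_U-k_V)\,dx\,dt.
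\]
We bound the integral and then remove the mollification.
\end{proof}

\begin{thm}\label{thm:transport}
$\dagger$ Let $p>0$. If $U,V\in\mathcal D(r_0,q,A)$ and $W_*(U,V)\le\eps$, then for all $T\ge1$
\[
\Lambda_p(U,V)^p\le C\Bigl(\eps^{\min(1,p/2)}(T+\ell)^N+\E\bigl((\tau_U-T)_+^{p/2}\bigr)+\E\bigl((\tau_V-T)_+^{p/2}\bigr)\Bigr),
\]
where $N=N(d,p)$ and $C=C(d,p,r_0,q,A)$.
\end{thm}

\begin{cor}\label{cor:main}
Let $p\ge2$. Suppose that $U$ and $V$ contain $B(0,r_0)$, and that $\E(e^{\tau_U/A})\le2$ and $\E(e^{\tau_V/A})\le2$. If $W_2(U,V)\le\eps$, then
\[
\Lambda_p(U,V)^p\le C\,\eps\log^N(1/\eps),
\]
where $N=N(d,p)$ and $C=C(d,p,r_0,A)$.
\end{cor}

\begin{proof}
The two tail terms in Theorem \ref{thm:transport} are at most $Ce^{-T/A}$. Take $T=1+A\ell$.
\end{proof}

The exponential moment condition holds uniformly for all subdomains of a fixed ball or slab. For $p=2$ we recover the power in Theorem \ref{thm:hardy}, up to the logarithm, with the Hardy norm replaced by the smaller quantity $W_2$. The domains may have any topology and any dimension.

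We also obtain that the time coordinate can be dropped from the definition of $p$-Brownian convergence.

\begin{cor}
Let $p>0$. Let $U$ and $U_n$ be domains containing a common ball about $0$, whose exit times have finite moments of order $p/2$. Then $U_n\to U$ in the $p$-Brownian sense if and only if $W_p(U_n,U)\to0$. For simply connected planar domains, the common ball need not be assumed.
\end{cor}

\begin{proof}
Suppose that $W_p(U_n,U)\to0$, and write $\tau_n=\tau_{U_n}$. The variables $|Z_{\tau_n}|^p$ are uniformly integrable. Since $|x|^{p/2}$ is subharmonic, $|Z_{t\wedge\tau_n}|^{p/2}$ is a submartingale, and by BDG its supremum is in $L^2$. The inequalities of BDG and Doob, applied from time $0$ and from time $T$, give
\[
\E(\tau_n^{p/2})\le C\,\E(|Z_{\tau_n}|^p),\qquad
\E\bigl((\tau_n-T)_+^{p/2}\bigr)\le C\,\E\bigl(|Z_{\tau_n}|^p\one_{\{\tau_n>T\}}\bigr).
\]
The first bound puts all the domains in one class $\mathcal D(r_0,p/2,A)$. The second then tends to $0$ as $T\to\infty$, uniformly in $n$. In Theorem \ref{thm:transport}, let $n\to\infty$ and then $T\to\infty$. The converse follows from $W_p\le\Lambda_p$.

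If the $U_n$ are planar and simply connected, and $\operatorname{dist}(0,\partial U_n)\to0$ along a subsequence, then Beurling's estimate gives $\omega_{U_n}\to\delta_0$ along it. This is incompatible with $\omega_{U_n}\to\omega_U$.
\end{proof}

\section{Two solutions with the same killing rate}\label{sec:local}

In this section $m\ge0$ is smooth and $L=\frac12\Delta-m$. All constants depend on $d$ only. It is essential that they do not depend on $m$, which will later be very large and very irregular.

Our starting point is the principle of Alt, Caffarelli and Friedman \cite{ACF}: the product of two nonnegative subharmonic functions with disjoint supports vanishes at least quadratically across their interface. Bounded right-hand sides are treated in \cite{CJK}, and an application to harmonic measure is given in \cite{AMTV}. We need only the following weak pointwise form, for which we claim no novelty. We include a proof by the method of Ishii and Lions \cite{IL}, which also replaces a monotonicity formula in \cite{ATU}. Put
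\[
\psi(t)=t\sqrt{\log(8/t)}\quad(0<t\le2),\qquad\psi(0)=0.
\]

\begin{lem}\label{lem:twophase}
$\dagger$ Let $v_1,v_2:\overline B(0,1)\to[0,1]$ be continuous, with $v_1v_2=0$. Suppose that $v_i$ is $C^2$ and $\Delta v_i\ge-1$ in $B(0,1)\cap\{v_i>0\}$. Then
\[
v_1(x)v_2(y)\le C\psi(|x-y|)^2\qquad\text{for }|x|,|y|\le\tfrac12 .
\]
\end{lem}

Solutions of $Lv=0$ have no modulus of continuity that is uniform in $m$. Nevertheless, any two of them are locally almost proportional.

\begin{prop}\label{prop:wedge}
Let $G>0$ and $v\ge0$ be smooth on $\overline B(x_0,1)$, with $LG=0$ and $G,v,|Lv|\le M$. For $x,y\in\overline B(x_0,\frac12)$,
\[
|v(x)G(y)-v(y)G(x)|\le CM\,\psi(|x-y|)\sqrt{\gamma(\gamma+\beta)},
\]
where $\gamma=\max(G(x),G(y))$ and $\beta=\max(v(x),v(y))$.
\end{prop}

\begin{proof}
Put $\rho=1+v/G$. We may assume that $\rho(x)>\rho(y)$. Let
\[
\lambda=\sqrt{\rho(x)\rho(y)}\ge1,\qquad w=G(\rho-\lambda)=v+(1-\lambda)G.
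\]
Then $-\lambda M\le w\le M$ and $\frac12\Delta w=mw+Lv$. Since $m\ge0$, Lemma \ref{lem:twophase} applies to $w_+/(2M)$ and $w_-/(2\lambda M)$. It gives
\[
\lambda\,G(x)G(y)\bigl(\sqrt{\rho(x)}-\sqrt{\rho(y)}\bigr)^2=w_+(x)w_-(y)\le C\lambda M^2\psi(|x-y|)^2 .
\]
Cancel $\lambda$, take square roots, and multiply by
\[
\sqrt{G(x)G(y)}\bigl(\sqrt{\rho(x)}+\sqrt{\rho(y)}\bigr)\le2\sqrt{\gamma(\gamma+\beta)}.
\]
The left side becomes $G(x)G(y)(\rho(x)-\rho(y))=v(x)G(y)-v(y)G(x)$.
\end{proof}

After division by $\gamma$, this estimate contains the factor $\sqrt{\beta/\gamma}$, which may be very large. The next result controls its square against the measure $mG\,dx$. This is why the quadratic transport distance appears.

\begin{prop}\label{prop:cap}
Write $B_j=B(x_0,jr)$. Let $G>0$ and $u\ge0$ be smooth on $\overline{B_8}$, with $LG=0$ and $Lu=-1$. Then
\[
\frac{\sup_{B_4}u}{\sup_{B_2}G}\int_{B_1}mG\le C\Bigl(r^d+\int_{B_8}mu\Bigr).
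\]
\end{prop}

\begin{proof}
By scaling, assume that $r=1$ and $\sup_{B_2}G=1$. Put $\nu=mG\one_{B_1}$, so that $\nu\le m$. Let $\mathcal G_j$ denote the Green operator of $-\frac12\Delta$ in $B_j$, and also its kernel, extended by zero.

The function $G+\mathcal G_2(mG)$ is harmonic in $B_2$ with boundary values at most $1$. Hence $\mathcal G_2\nu\le1$. Evaluating at $x_0$ gives $\int\nu\le C$. For $y\in B_1$, the maximum principle gives $\mathcal G_8(\cdot,y)\le\mathcal G_2(\cdot,y)+C$. Thus $\mathcal G_8\nu\le C$.

The function $H=u+\mathcal G_8(mu)-\mathcal G_81$ is harmonic in $B_8$ with nonnegative boundary values, and $u\le H+C$. By Harnack's inequality, $\sup_{B_4}u\le C+C\inf_{B_1}H$. Using the symmetry of $\mathcal G_8$, we get
\[
\sup_{B_4}u\int\nu\le C+C\int H\nu\le C+C\int u\nu+C\int_{B_8}mu\,\mathcal G_8\nu\le C+C\int_{B_8}mu.\qedhere
\]
\end{proof}

\section{Interpolating between two domains}\label{sec:interp}

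We now prove the Laplace transform version of Theorem \ref{thm:heat}. We interpolate linearly between smoothed versions of $\omega_U$ and $\omega_V$, attach a killing rate to each intermediate measure, and differentiate the resolvent along this path.

\begin{thm}\label{thm:resolvent}
Let $U,V\in\mathcal D(7,q,A)$ with $W_*(U,V)\le\eps$. Let $T\ge2$ and $\Re z=1/T$. Then
\[
\|G_U^z-G_V^z\|_{L^1}\le C\eps\,(T+|z|+\ell)^N,
\]
where $N=N(d)$ and $C=C(d,q,A)$.
\end{thm}

\begin{proof}
Put $K=T+|z|+\ell$. We write $\alpha\lessapprox\alpha'$ if $\alpha\le CK^N\alpha'$, with $C,N$ as in the statement. Fix $f\in C_c^\infty(\R^d)$ with $|f|\le1$. We must show that $|\int f(G_U^z-G_V^z)|\lessapprox\eps$.

\medskip\noindent\emph{Step 1: Reductions.}
Exhaust $U$ by smooth bounded domains $U_n\supset B(0,6)$. Then $\tau_{U_n}\uparrow\tau_U$ and $G^z_{U_n}\to G_U^z$ in $L^1$. By BDG, $\sup_{t\le\tau_U}|Z_t|\in L^{2q}$, so $W_*(U_n,U)\to0$ by dominated convergence. We may therefore assume that $U,V\in\mathcal D(6,q,A)$ are smooth and bounded, and that $W_*(U,V)\le2\eps$.

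Now $G_U=\Gamma-\Gamma*\omega_U$ is continuous off the origin, and $G_U\le C$ on $\{|x|\ge1\}$. For $d\ge3$ this bound follows from $G_U\le\Gamma$. For $d=2$ it follows from $G_U(x)\le\frac1\pi\E\log(1+|Z_{\tau_U}|)$ and BDG. The same holds for $V$.

Let $R=C_0K^2$ and $\Omega=B(0,R+4)$. The free resolvent kernel satisfies
\[
\Gamma_T(x):=\int_0^\infty e^{-t/T}(2\pi t)^{-d/2}e^{-|x|^2/2t}\,dt\le CTe^{-|x|/\sqrt{2T}}\qquad(|x|\ge1).
\]
Using also \eqref{eq:ball}, we choose $C_0=C_0(d)\ge1$ so that
\begin{equation}\label{eq:far}
\Gamma_T\le\eps^2\ \text{ on }\{|x|\ge R\},\qquad \E(e^{-\tau_\Omega/T})\le\eps .
\end{equation}

\medskip\noindent\emph{Step 2: The path of killing rates.}
Choose $\delta\in(0,\eps)$ so that $G_U\le\eps$ within distance $2\delta$ of $\partial U$, and likewise for $V$. For $0\le s\le1$ define
\[
\sigma_s=\bigl((1-s)\omega_U+s\omega_V\bigr)*\phi_\delta,\qquad
G_s=\eps+\Gamma-\Gamma*\sigma_s,\qquad m_s=\frac{\sigma_s}{G_s},
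\]
and put $L_s=\frac12\Delta-m_s$. We have
\[
G_s\ge\eps+\bigl((1-s)G_U+sG_V\bigr)*\phi_\delta,
\]
with equality outside $B(0,\delta)$. Hence $G_s\ge\eps$ everywhere, and $G_s\le C$ on $\{|x|\ge2\}$. The rate $m_s\ge0$ is smooth in $(s,x)$ and vanishes on $B(0,5)$. By construction, $-L_sG_s=\delta_0$.

Let $a_s,b_s,u_s$ solve, in $\Omega$ and with zero boundary values,
\[
(z-L_s)a_s=\delta_0,\qquad(z-L_s)b_s=f,\qquad-L_su_s=1.
\]
The Feynman--Kac formula, and the integral of the last equation over $\Omega$, give
\begin{equation}\label{eq:u}
|b_s|\le u_s\le(R+4)^2\lessapprox1,\qquad\int_\Omega m_su_s\le|\Omega|\lessapprox1.
\end{equation}
By Feynman--Kac again, $|a_s|$ is at most $\Gamma_T$, and at most the Green function of $-L_s$ in $\Omega$ with pole $0$. The latter is at most $G_s$ by the maximum principle. So $h_s=a_s/G_s$ satisfies
\begin{equation}\label{eq:h}
|h_s|\le1\ \text{ in }\Omega\setminus\{0\},\qquad|h_s|\le\eps\ \text{ in }\Omega\setminus B(0,R).
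\end{equation}

\medskip\noindent\emph{Step 3: The endpoints.}
We claim that
\begin{equation}\label{eq:ends}
\Bigl|b_0(0)-\int fG_U^z\Bigr|+\Bigl|b_1(0)-\int fG_V^z\Bigr|\lessapprox\eps .
\end{equation}
With $\tau=\tau_U\wedge\tau_\Omega$, Dynkin's formula reads
\[
b_0(0)=\E\bigl(e^{-z\tau}b_0(Z_\tau)\bigr)+\E\int_0^\tau e^{-zt}(f-m_0b_0)(Z_t)\,dt .
\]
Extend $u_0$ by zero outside $\Omega$. It follows that
\[
\Bigl|b_0(0)-\int fG_U^z\Bigr|\le T\,\E(e^{-\tau_\Omega/T})+\int m_0u_0G_U+\int u_0\,d\omega_U .
\]
On $\operatorname{supp}m_0$ we have $G_U\le\eps$ and $G_0\le2\eps$. By \eqref{eq:far} and \eqref{eq:u}, the first two terms are $\lessapprox\eps$. The function $u_0+|x|^2/d$ is subharmonic on $\R^d$, so $u_0\le u_0*\phi_\delta+\delta^2$. Therefore
\[
\int u_0\,d\omega_U\le\int u_0\sigma_0+\delta^2=\int m_0u_0G_0+\delta^2\lessapprox\eps .
\]
The argument for $V$ is the same, and \eqref{eq:ends} follows. It remains to prove that
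\begin{equation}\label{eq:goal}
\Bigl|\frac{d}{ds}b_s(0)\Bigr|\lessapprox\frac{\eps}{\sqrt{s(1-s)}}\qquad(0<s<1),
\end{equation}
since the right side is integrable in $s$.

\medskip\noindent\emph{Step 4: The derivative.}
Fix $s$ and drop it from the notation. Let
\[
g=\partial_sG_s=\Gamma*(\sigma_0-\sigma_1)\in C^\infty(\R^d).
\]
Differentiating $mG=\sigma$ gives $G\,\partial_sm=\sigma_1-\sigma_0-mg=Lg$. The resolvent identity then gives
\begin{equation}\label{eq:deriv}
\frac d{ds}b_s(0)=-\int_\Omega a\,b\,\partial_sm=-\int_\Omega hb\,Lg .
\end{equation}

We split $g$ into scales. Take an optimal coupling for $W_*(U,V)$, and add the same independent variable of law $\phi_\delta$ to both positions. This yields $X\sim\sigma_0$ and $Y\sim\sigma_1$ with $\|\log(1+|X-Y|)\|_{L^2}\le2\eps$. With $r_j=2^{-j}$, we have
\begin{equation}\label{eq:XY}
\bigl\||X-Y|\wedge r_j\bigr\|_{L^2}\le C(\eps\wedge r_j).
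\end{equation}
The function $\kappa=\Gamma*(\phi_{1/2}-\phi)$ is smooth and supported in $\overline B(0,1)$, and
\[
\kappa_j:=\Gamma*(\phi_{r_{j+1}}-\phi_{r_j})=r_j^{2-d}\kappa(\cdot/r_j).
\]
Thus, with convergence in $C^2(\overline\Omega)$,
\[
g=g_\flat+\sum_{j\ge3}g_j,\qquad g_\flat=g*\phi_{1/8},\qquad g_j=\E\bigl(\kappa_j(\cdot-X)-\kappa_j(\cdot-Y)\bigr).
\]
The increments of $\Gamma*\phi_{1/8}$, and of its first two derivatives, between points $x$ and $y$ are at most $C\log(1+|x-y|)$. Also $\|\nabla^i\kappa_j\|_{L^1}\le Cr_j^{2-i}$ for $i\le2$. Hence
\begin{equation}\label{eq:g}
\|g_\flat\|_{C^2(\R^d)}\le C\eps,\qquad\|g_j\|_{W^{1,1}(\R^d)}\le C(\eps\wedge r_j),\qquad\|g\|_{W^{1,1}(\Omega)}\lessapprox\eps .
\end{equation}

Let $0\le\zeta\le1$ be a smooth cutoff with $\|\zeta\|_{C^2}\le C$, equal to $1$ on $\{5\le|x|\le R\}$ and supported in $\{4\le|x|\le R+1\}$. Set
\[
I(\chi)=\int_\Omega hb\,L(\zeta\chi).
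\]
We insert into \eqref{eq:deriv} the identity
\[
Lg=L(\zeta g)+(1-\zeta)Lg-\nabla\zeta\cdot\nabla g-\tfrac12g\Delta\zeta .
\]
The term $(1-\zeta)Lg$ vanishes in $B(0,R)$, and elsewhere it is bounded by $\sigma_0+\sigma_1+Cm$. By \eqref{eq:u} and \eqref{eq:h}, its contribution is $\lessapprox\eps$. By \eqref{eq:g}, so is the contribution of the last two terms. Finally, $|I(g_\flat)|\le C\eps\int_\Omega(u+mu)\lessapprox\eps$. Therefore
\begin{equation}\label{eq:reduced}
\Bigl|\frac d{ds}b_s(0)\Bigr|\lessapprox\eps+\sum_{j\ge3}|I(g_j)| .
\end{equation}

\medskip\noindent\emph{Step 5: One ball.}
Let $r\le\frac18$ and $\mathcal A=\{3\le|x|\le R+2\}$. Define
\[
D_r(x)=\Bigl(\log\frac1r\Bigr)^{1/2}\Bigl(1+\frac{\sup_{B(x,3r)}u}{\sup_{B(x,3r)}G}\Bigr)^{1/2}\qquad(x\in\mathcal A),
\]
and $D_r=0$ outside $\mathcal A$. Let $\chi$ be smooth and supported in $\overline B(x,2r)$, with $|\nabla^i\chi|\le r^{-i}$ for $i\le2$. We claim that
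\begin{equation}\label{eq:oneball}
|I(\chi)|\lessapprox r^{d-1}D_r(x).
\end{equation}
If $x\notin\mathcal A$, then $\zeta\chi=0$. So let $x\in\mathcal A$. Then $D_r(x)\ge1$ and $\overline B(x,1)\subset\Omega\setminus B(0,2)$. Let $y_0$ be a maximum point of $G$ on $\overline B(x,3r)$, and put
\[
\lambda=\frac{b(y_0)}{G(y_0)},\qquad w=b-\lambda G .
\]
The function $b$ is a fixed linear combination of $u$, $u+\Re b$ and $u+\Im b$. Each of these three functions $v$ satisfies $0\le v\le2u$ and $|Lv|\lessapprox1$, because $Lb=zb-f$. Applying Proposition \ref{prop:wedge} to each of them, we obtain
\begin{equation}\label{eq:w}
|w(y)|=\frac{|b(y)G(y_0)-b(y_0)G(y)|}{G(y_0)}\lessapprox rD_r(x)\qquad\text{for }y\in B(x,3r).
\end{equation}
In this ball $|Lw|=|Lb|\lessapprox1$. Kato's inequality \cite{Kato} gives $m|w|\le\frac12\Delta|w|+|Lw|$ in the sense of distributions. Testing against a cutoff, we find
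\begin{equation}\label{eq:mw}
\int_{B(x,2r)}m|w|\lessapprox r^{-2}\int_{B(x,3r)}|w|+r^d\lessapprox r^{d-1}D_r(x).
\end{equation}
Now $hb=hw+\lambda a$, and $La=za$ away from the origin. Hence
\[
I(\chi)=\int hw\,\bigl(\tfrac12\Delta(\zeta\chi)-m\zeta\chi\bigr)+z\int\lambda a\,\zeta\chi .
\]
By \eqref{eq:h}, \eqref{eq:w} and \eqref{eq:mw}, the first integral is $\lessapprox r^{d-1}D_r(x)$ in modulus. On the support of $\chi$ we have $|\lambda a|\le|\lambda|G\le|b(y_0)|\lessapprox1$, so the second term is $\lessapprox r^d$. This proves \eqref{eq:oneball}.

\medskip\noindent\emph{Step 6: Summation.}
Let $(x_i)$ be a maximal $r$-separated subset of $\mathcal A$. The balls $B(x_i,r)$ cover $\mathcal A$. The balls $\overline B(x_i,8r)$ lie in $\Omega\setminus B(0,2)$ and have bounded overlap. If $x\in B(x_i,r)$, then $B(x_i,2r)\subset B(x,3r)\subset B(x_i,4r)$. Since $\sigma_s=mG$, Proposition \ref{prop:cap} and \eqref{eq:u} give
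\[
\int D_r^2\,\sigma_s\le C\log\frac1r\,\Bigl(1+|\Omega|+\int_\Omega mu\Bigr)\lessapprox\log\frac1r .
\]
As $\sigma_0+\sigma_1\le\sigma_s/(s(1-s))$, we deduce that
\begin{equation}\label{eq:D}
\|D_r(X)+D_r(Y)\|_{L^2}\lessapprox\Bigl(\frac{\log(1/r)}{s(1-s)}\Bigr)^{1/2}.
\end{equation}

Take $r=r_j$. If $|x-y|\le r$, then $\kappa_j(\cdot-x)-\kappa_j(\cdot-y)=C|x-y|r^{1-d}\chi$ with $\chi$ as in Step 5. If $|x-y|>r$, we apply Step 5 separately to $\kappa_j(\cdot-x)$ and $\kappa_j(\cdot-y)$, each of which has the form $Cr^{2-d}\chi$. In both cases
\[
\bigl|I\bigl(\kappa_j(\cdot-x)-\kappa_j(\cdot-y)\bigr)\bigr|\lessapprox(|x-y|\wedge r)\bigl(D_r(x)+D_r(y)\bigr).
\]
Put $(x,y)=(X,Y)$ and take expectations. By the Cauchy--Schwarz inequality, \eqref{eq:XY} and \eqref{eq:D},
\[
\sum_{j\ge3}|I(g_j)|\lessapprox\frac1{\sqrt{s(1-s)}}\sum_{j\ge3}\sqrt j\,(\eps\wedge2^{-j})\le\frac{C\eps\,\ell^{3/2}}{\sqrt{s(1-s)}} .
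\]
Together with \eqref{eq:reduced}, this proves \eqref{eq:goal} and the theorem.
\end{proof}

\section{Examples and sharpness}\label{sec:sharp}

For $U=B(0,1)$ and $V=B(0,1+\eps)$, we have $W_2(U,V)=\eps$ and
\[
\Lambda_2(U,V)^2\ge\E(\tau_V)-\E(\tau_U)\ge2\eps/d .
\]
So the power of $\eps$ in Corollary \ref{cor:main} is optimal when $p=2$. By Proposition \ref{prop:dual} with $T$ of order $\ell$, the power in Theorem \ref{thm:heat} is optimal too.

For $p>2$, dilations give only $\Lambda_p^p\asymp\eps^{p/2}$ \cite[Section 4]{B}, and Theorem \ref{thm:hardy} has the same power. It is tempting to think that $p/2$ is the right exponent in general. This is false, even when $W_2$ is replaced by the larger distance $W_p$.

\begin{thm}\label{thm:sharp}
$\dagger$ Let $d\ge2$ and $p\ge2$. There are $c,C>0$ such that, for all small $\eps$, there are smooth domains $U,V$, containing $B(0,1)$ and contained in $B(0,20)$, with
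\[
W_p(U,V)\le C\eps,\qquad\Lambda_p(U,V)^p\ge\frac{c\,\eps}{\log(1/\eps)} .
\]
\end{thm}

In the example, an isolated target absorbs mass about $\eps$ in both domains, but the particles that it absorbs have different mean ages.

The constant in Corollary \ref{cor:main} must depend on the inner radius, at least in the plane. Without a common ball, no H\"older estimate holds.

\begin{prop}
For small $a>0$, let $\varphi_a(x)=(x-a)/(1-ax)$ and $U_a=\{x\in\mathbb D:|\varphi_a(x)|>a^2\}$. Then
\[
W_2(U_a,U_{a^2})\le Ca,\qquad\Lambda_2(U_a,U_{a^2})\ge\frac c{\log(1/a)} .
\]
\end{prop}

\begin{proof}
The hole $F_a=\mathbb D\setminus U_a$ lies in $B(0,2a)$. From $x\in U_a$, it is hit before $\partial\mathbb D$ with probability $\pi_a(x)=\log|\varphi_a(x)|/\log a^2$. In particular $\omega_{U_a}(F_a)=\frac12$. By the strong Markov property and the formula for the Poisson kernel, $\omega_{U_a}$ has density $\frac12+O(a)$ with respect to $\omega_{\mathbb D}$ on $\partial\mathbb D$. Using monotone rearrangement on the circle, we can therefore transport $\omega_{U_a}$ to $\frac12(\delta_0+\omega_{\mathbb D})$ with displacements $O(a)$. This proves the first bound.

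By the Markov property, $\E(\tau_{U_a};Z_{\tau_{U_a}}\in F_a)=\int G_{U_a}\pi_a$. As $a\to0$, we have $G_{U_a}\to\frac12G_{\mathbb D}$ and $\log(1/a)\,\pi_a\to\frac12\log(1/|x|)$ in $L^2(\mathbb D)$. So this expectation is asymptotic to $c_0/\log(1/a)$, with $c_0>0$.

Take an optimal coupling of the exit pairs of $U_a$ and $U_{a^2}$. Let $E=\{\xi\in F_a\}$ and $E'=\{\xi'\in F_{a^2}\}$. On $E\setminus E'$ we have $|\xi-\xi'|\ge\frac12$. Hence, for small $a$,
\[
\frac{c_0}{3\log(1/a)}\le\E(\theta\one_E)-\E(\theta'\one_{E'})\le\E|\theta-\theta'|+\|\theta\|_{L^2}\PP(E\setminus E')^{1/2}\le\Lambda_2^2+C\Lambda_2.\qedhere
\]
\end{proof}

\section{Remaining Proofs}\label{sec:proofs}

\begin{proof}
(Lemma \ref{lem:twophase}) On $(0,2]$, the function $\psi$ is increasing, $\psi\le3$, and $\psi''\le-1/(2\psi)$. Fix $x_*$ with $|x_*|\le\frac12$. Put $M=100(d+1)$, $n=\frac{x+y}2-x_*$, and
\[
S(x,y)=\sqrt{v_1(x)v_2(y)},\qquad\Psi(x,y)=M\psi(|x-y|)+16|n|^2 .
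\]
It suffices to prove that $S\le\Psi$ on $\overline B(0,1)^2$, since $x_*$ may then be taken to be the midpoint of the two given points.

Suppose that $S-\Psi$ has a positive maximum at $(x,y)$. Then $v_1(x)>0$ and $v_2(y)>0$, so $x\ne y$. If $|x|=1$ or $|y|=1$, then $|n|\ge\frac14$ or $|x-y|\ge\frac12$, which gives $\Psi\ge1\ge S$. So the maximum is interior. Take an orthonormal basis with $e_1=(x-y)/|x-y|$. At the maximum,
\[
P:=\nabla_xS=M\psi'e_1+16n,\qquad Q:=\nabla_yS=-M\psi'e_1+16n .
\]
The second derivative of $S$ in a direction $(e,e')$ equals
\[
\frac S2\Bigl(\frac{\partial_e^2v_1(x)}{v_1(x)}+\frac{\partial_{e'}^2v_2(y)}{v_2(y)}\Bigr)-\frac{(P\cdot e-Q\cdot e')^2}{S}.
\]
We sum over the directions $(e_1,-e_1)$ and $(e_i,e_i)$, $2\le i\le d$. The square vanishes except in the first direction, where it equals $(32\,n\cdot e_1)^2\le64S$. Since $\Delta v_i\ge-1$ and $v_i\le1$, the sum is at least
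\[
-\frac{v_1(x)+v_2(y)}{2S}-64\ge-\frac1{M\psi}-64 .
\]
The corresponding sum for $\Psi$ is $4M\psi''+32(d-1)\le-2M/\psi+32(d-1)$. At a maximum the first sum is at most the second. Thus $2M-1/M\le32(d+1)\psi\le96(d+1)$, which is false.
\end{proof}

\begin{proof}
(Theorem \ref{thm:heat}) Let $B=B(0,r_0)$. The variables $\tau_B$ and $Z_{\tau_B}$ are independent. So the strong Markov property gives $|\E(e^{-z\tau_U})|\le|\E(e^{-z\tau_B})|$ for $\Re z\ge0$. By \eqref{eq:ball}, $\tau_U$ has a continuous density, bounded in terms of $d$ and $r_0$. It is therefore enough to treat small $\eps$. A dilation changes $W_*$ by a bounded factor, so we may also assume that $r_0=7$.

Fix $t>0$ and put $T=t+2$. For measurable $f$ with $|f|\le1$, the function
\[
\varphi(s)=\int f(x)\bigl(k_U(s,x)-k_V(s,x)\bigr)\,dx
\]
is bounded and continuous on $(0,\infty)$. Its Laplace transform is $\widehat\varphi(z)=\int f(G_U^z-G_V^z)$. Let $z=1/T+iy$. Applying the strong Markov property at $\tau_B$ again, we get
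\[
|\widehat\varphi(z)|\le2T\,|\E(e^{-z\tau_B})|\le CTe^{-c\sqrt{|y|}} .
\]
We use this bound for $|y|>C_1\ell^2$, with $C_1$ large, and Theorem \ref{thm:resolvent} for $|y|\le C_1\ell^2$. This gives
\[
\int_\R(1+|z|)\,|\widehat\varphi(z)|\,dy\le C\eps(t+\ell)^N .
\]
Since $|e^{zt}|\le e$, Fourier inversion gives the same bound for $|\varphi(t)|$. We take the supremum over $f$. For $f=1$, the Laplace transform of $e_U-e_V$ is $-z\widehat\varphi(z)$, and inversion gives the bound for the densities.
\end{proof}

\begin{proof}
(Theorem \ref{thm:transport}) The expression $\mathsf d=(|\xi-\xi'|^2+|\theta-\theta'|)^{1/2}$ defines a metric, and the cost in $\Lambda_p^p$ is comparable to $\mathsf d^p$. By Proposition \ref{prop:dual} and Theorem \ref{thm:heat}, the two pairs stopped at time $T$ can be coupled with $\E(\mathsf d^2)\le C\eps(T+\ell)^N$. We claim that
\[
\E(\mathsf d^p)\le C\eps^{\min(1,p/2)}(T+\ell)^N .
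\]
For $p\le2$ this is Jensen's inequality. For $p>2$, put $\lambda=C_1\sqrt{T\ell}$ with $C_1$ large. The Gaussian tail of $\sup_{t\le T}|Z_t|$ gives $\PP(\mathsf d>\lambda)\le C\eps^2$ and $\E(\mathsf d^{2p})\le CT^p$. Hence $\E(\mathsf d^p)\le\lambda^{p-2}\E(\mathsf d^2)+CT^{p/2}\eps$, which proves the claim.

By BDG, $\E(|Z_{\tau_U}-Z_{\tau_U\wedge T}|^p)\le C\,\E((\tau_U-T)_+^{p/2})$. So the exit pair of $U$ is coupled to its stopped version at cost at most $C\,\E((\tau_U-T)_+^{p/2})$, and likewise for $V$. Gluing the three couplings proves the theorem.
\end{proof}

\begin{proof}
(Theorem \ref{thm:sharp}) We design two Green functions, read off their killing rates, and then replace the rates by holes.

\medskip\noindent\emph{Step 1: Two Green functions.}
Let $\Omega=B(0,20)$. Fix $x_0$ with $|x_0|=10$ and write $\varrho=|x-x_0|$. In this proof, ``radial'' refers to the center $x_0$. Let $U_0=\Omega\setminus\overline B(x_0,5)$. Define $H=G_{U_0}*\phi$ on $\{\varrho<8\}$ and $H=G_{U_0}$ elsewhere. The two formulas agree on $\{6<\varrho<9\}$. The function $H$ vanishes on $\{\varrho\le4\}$ and is positive on the rest of $\Omega$. In $\Omega$, $\frac12\Delta H+\delta_0$ is a smooth nonnegative function, positive exactly on $\{4<\varrho<6\}$.

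Let $\zeta_0,\zeta_1$ be smooth radial subharmonic functions vanishing at $x_0$, such that $\Delta\zeta_0>0$ exactly on $\{2<\varrho<3\}$ and $\frac12\Delta\zeta_1=\phi(\cdot-x_0)$. Thus $\zeta_0$ is nondecreasing in $\varrho$ and vanishes exactly for $\varrho\le2$, while $\zeta_1$ is strictly increasing. Let $0\le\chi\le1$ be smooth, equal to $1$ for $\varrho\le\frac92$ and to $0$ for $\varrho\ge5$. For $i=1,2$, define in $\Omega$
\[
G_i=H+\chi\cdot\bigl(\eta\zeta_0+\eps(i+\zeta_1)\bigr),\qquad\sigma_i=\tfrac12\Delta G_i+\delta_0,\qquad m_i=\sigma_i/G_i .
\]
Fix $\eta>0$ so small that, for all small $\eps$, we have $\sigma_i\ge c>0$ on the shell $\{\frac92\le\varrho\le5\}$. Then $m_i$ is smooth, nonnegative, and supported in $\{\varrho\le1\}\cup\{2\le\varrho\le6\}$. Moreover $G_i$ is the Green function of $-\frac12\Delta+m_i$ in $\Omega$ with pole $0$.

Put $\omega_i=\sigma_i\,dx+\omega_{U_0}|_{\partial\Omega}$. We have $\sigma_2-\sigma_1=\frac\eps2\Delta\chi$. So $\sigma^s=(1-s)\sigma_1+s\sigma_2$ solves the continuity equation with velocity $-\eps\nabla\chi/(2\sigma^s)$. This field is smooth, supported in the shell, and of size $O(\eps)$. Its flow transports $\omega_1$ to $\omega_2$ with displacements at most $C\eps$.

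\medskip\noindent\emph{Step 2: Domains.}
Let $U_{i,n}$ be the domains given by Theorem \ref{thm:holes} for $m_i$. Their Green operators $\mathcal R_{i,n}$ are dominated by that of $\Omega$. Hence they also converge strongly on $L^1$ to the Green operator $\mathcal R_i$ of $-\frac12\Delta+m_i$. For large $n$ we have $G_{U_{i,n}}=\mathcal R_{i,n}\phi+\Gamma-\Gamma*\phi$, and the same formula relates $G_i$ to $\mathcal R_i$. So, in $L^1$,
\[
G_{U_{i,n}}\to G_i,\qquad M_{i,n}:=\int_0^\infty t\,k_{U_{i,n}}(t,\cdot)\,dt=\mathcal R_{i,n}G_{U_{i,n}}\to M_i:=\mathcal R_iG_i .
\]
Write $\tau=\tau_{U_{i,n}}$. It\^o's formula gives the distributional identities
\[
\omega_{U_{i,n}}=\delta_0+\tfrac12\Delta G_{U_{i,n}},\qquad\E(\tau;Z_\tau\in\cdot)=G_{U_{i,n}}+\tfrac12\Delta M_{i,n}.
\]
The first measure therefore converges to $\omega_i$, and $W_p(U_{1,n},U_{2,n})\le C\eps$ for large $n$. The second converges in $\Omega$ to $m_iM_i\,dx$.

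For large $n$, no hole meets $\{\frac54\le\varrho\le\frac74\}$. With $F=\{\varrho\le\frac54\}$ and $\alpha_i=M_i/G_i$, we obtain
\begin{equation}\label{eq:target}
\PP(Z_\tau\in F)\to\eps,\qquad\E(\tau;Z_\tau\in F)\to\eps\int\phi(x-x_0)\alpha_i(x)\,dx .
\end{equation}
Apply Theorem \ref{thm:heat} to $U_{1,n}$ and $U_{2,n}$, use the exponential tail of $\tau_\Omega$, and let $n\to\infty$. This shows that $\|M_2-M_1\|_{L^1}\to0$ as $\eps\to0$. On $\{3<\varrho<4\}$ we have $G_i\ge c$ and $G_2-G_1=\eps$. Hence
\begin{equation}\label{eq:outer}
\int_{\{3<\varrho<4\}}|\alpha_2-\alpha_1|\,dx\to0\qquad(\eps\to0).
\end{equation}

\medskip\noindent\emph{Step 3: The mean age at the target.}
On $\{\varrho<4\}$, the function $G_i$ is radial and nondecreasing, and
\[
\operatorname{div}(G_i^2\nabla\alpha_i)=G_i\Delta M_i-M_i\Delta G_i=-2G_i^2 .
\]
So the spherical mean $\overline\alpha_i$ satisfies
\[
-\overline\alpha_i'(\varrho)=Q_i(\varrho):=\frac2{\varrho^{d-1}}\int_0^\varrho t^{d-1}\Bigl(\frac{G_i(t)}{G_i(\varrho)}\Bigr)^2dt\in\Bigl[0,\frac{2\varrho}d\Bigr].
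\]
For $t<\varrho\le2$, the ratio equals $(i+\zeta_1(t))/(i+\zeta_1(\varrho))$. It does not depend on $\eps$ and increases strictly with $i$. For $2<\varrho<4$, it tends to $\zeta_0(t)/\zeta_0(\varrho)$ as $\eps\to0$, for both values of $i$. Thus $\int_2^4|Q_2-Q_1|\to0$.

Integrate $Q_2-Q_1$ from $\varrho\le1$ to $\varrho'\in(3,4)$, average over $\varrho'$, and use \eqref{eq:outer}. For small $\eps$ we get
\[
\overline\alpha_2(\varrho)-\overline\alpha_1(\varrho)\ge\int_1^2(Q_2-Q_1)-o(1)\ge c>0\qquad(\varrho\le1).
\]

\medskip\noindent\emph{Step 4: The cost.}
Take $U=U_{1,n}$ and $V=U_{2,n}$ with $n$ large. Take an optimal coupling of their exit pairs, with cost $\mathcal C=\Lambda_p(U,V)^p$. Let $E=\{\xi\in F\}$ and $E'=\{\xi'\in F\}$. By \eqref{eq:target} and Step 3, $\PP(E)\le2\eps$ and
\[
c\eps\le\E(\theta'\one_{E'})-\E(\theta\one_E)\le\E(|\theta-\theta'|\one_E)+\E(\theta'\one_{E'\setminus E}).
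\]
By H\"older's inequality, the first term on the right is at most $\mathcal C^{2/p}(2\eps)^{1-2/p}$. On $E'\setminus E$ we have $|\xi-\xi'|\ge\frac12$, so this event has probability at most $2^p\mathcal C$. Since $\theta'$ has a uniform exponential tail, the second term is at most $C\ell\,\mathcal C+\eps^2$. It follows that $\mathcal C\ge c\eps/\ell$.
\end{proof}

\section{Conclusion and further directions}

Harmonic measure from one point determines the heat kernel from that point and the joint exit law, with a modulus of continuity that is linear up to logarithms. This modulus does not depend on the shape of the boundary. For every $p\ge2$, the critical H\"older exponent of $\Lambda_p$ with respect to $W_p$, over all domains between $B(0,1)$ and $B(0,20)$, is exactly $1/p$. Two questions remain open.

\subsubsection*{The logarithm}

We have not tried to optimize $N$, and we do not know whether the logarithm in Corollary \ref{cor:main} can be removed. The proof of Theorem \ref{thm:resolvent} estimates each dyadic scale separately. Removing the loss by this method would require cancellation between the scales, as well as a more careful Laplace inversion.

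\subsubsection*{Other exponents}

For $p<2$, Theorem \ref{thm:transport} gives a rate which we do not claim to be sharp. We also do not know the best power in Theorem \ref{thm:heat} when $W_*$ is replaced by $W_1$. Finally, the planar domains in Theorem \ref{thm:sharp} have many holes. The exponent for simply connected planar domains and $p>2$ may therefore be larger than $1/p$.

\end{document}
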